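# How Tight Can Possible Models Be? Optimal Zonotope Over-Approximations for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When training cells are known only up to intervals, ridge regression has a set of possible models. The Zorro method of Zhu, Feng, Glavic and Salimi encloses this set in a zonotope, without bounding how much prediction ranges are overestimated. We determine the best possible bound. Let the data lie in $[-1,1]$, let $\lambda\le1$ be the regularization coefficient, and let a fixed number $k$ of columns be uncertain. In the worst case, the tightest zonotope overestimates widths by a factor $\Theta(\lambda^{-1/2})$. Unless P = NP, the best factor achievable by a zonotope computed in polynomial time is $\Theta(\lambda^{-k/2})$. Each uncertain feature thus costs a factor $\lambda^{-1/2}$, while the numbers of rows, certain features and uncertain cells cost nothing. Replacing zonotopes by another domain saves at most one such factor. In contrast, Zorro can be loose by a factor $\Omega(\sqrt n)$ on $n$ rows with one uncertain feature.

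## 1 Introduction

This paper asks how precisely an efficient, sound method can describe the models learned from uncertain data. Under possible world semantics, each completion of an uncertain dataset yields its own model. Zhu et al. [1] over-approximate all such ridge models by one zonotope, obtained as a fixed point of abstract gradient descent. A prediction is certified as robust when its range over the zonotope is short.

Soundness ensures that these certificates are correct. Whether a robust prediction receives one depends on the ratio between the reported width and the true width. Zhu et al. observe that uncertain features make certification harder than uncertain labels, and attribute this to linearization error. We show how much of the loss is due to their construction, how much to zonotopes, and how much to computational hardness.

**Contributions.** For fixed $k$ and $\lambda\le1$, we prove the following.

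1. With one uncertain feature, every zonotope can be forced to have ratio $\Omega(\lambda^{-1/2})$. For every $k$, a zonotope of ratio $O(\lambda^{-1/2})$ exists.
2. Unless P = NP, polynomial-time zonotope methods have ratio $\Omega(\lambda^{-k/2})$. Arbitrary sound polynomial-time methods have ratio $\Omega(\lambda^{-(k-1)/2})$.
3. A deterministic polynomial-time algorithm attains ratio $O(\lambda^{-k/2})$, with one generator per uncertain cell and $O(k^2)$ others.
4. Zorro's ratio is not bounded by any function of $k$ and $\lambda$.

**Related Work.** Meyer et al. [2] study dataset multiplicity under label uncertainty. Černý, Antoch and Hladík [3] use the fact that the possible least squares models then form a zonotope, and show that basic questions become intractable with uncertain features. Kreinovich and Lakeyev [4] prove that enclosing the solutions of interval linear systems with bounded relative overestimation is NP-hard. These hardness results do not fix the number of uncertain columns or involve regularization. Li [5] certifies ridge retraining regret to additive error, by a search exponential in the dimension of a retained subspace. Partial identification studies the corresponding population sets [6, 7]. We know of no earlier bound on the width ratio that depends only on $k$ and $\lambda$.

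Our reduction applies the long-code method [8] to the 2-to-2 Games Theorem [9]. Our geometric example uses the pairs $(u,Hu)$ of the forrelation problem [10] and a summing-norm argument in the tradition of Gordon and Lewis [11]. The algorithm adapts the truncation rounding of Alon and Naor [12], and uses barycentric spanners [13] and the colorful Carathéodory theorem [14]. Sums of squares of a few quadratics have previously been optimized over the sphere [15].

## 2 Notation, Problem Formulation and Background

### 2.1 Possible Models and Tightness

An *interval dataset* assigns to each cell of $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ a closed subinterval of $[-1,1]$ with rational endpoints. A *world* chooses one value from each interval. This covers the measurement errors and missing values of [1, App. D]. A feature or label column is *uncertain* if one of its intervals is not a point.

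Let $W$ be the set of minimizers of $\frac1n\|Xw-y\|^2+\lambda\|w\|^2$ over all worlds, where $\lambda>0$ is rational. For a compact set $A$, write
$$\operatorname{wid}_A(x)=\max_{w\in A}x\cdot w-\min_{w\in A}x\cdot w.$$

**Definition 2.1 (Tightness).** A zonotope $\mathcal Z=g_0+\sum_s[-1,1]g_s$ is *$\rho$-tight* if $W\subseteq\mathcal Z$ and $\operatorname{wid}_{\mathcal Z}(x)\le\rho\operatorname{wid}_W(x)$ for every test point $x$.

Thus a $\rho$-tight zonotope certifies every prediction whose true width is below the robustness threshold by a factor $\rho$. Throughout, $c$ and $C$ denote positive absolute constants, and $\alpha=\lceil\lambda^{-1/2}\rceil$.

### 2.2 Eliminating the Certain Features

Write $X=[X_0,Z]$, where $Z$ holds the uncertain features, and $w=(w_0,w_Z)$. Put
$$P=\lambda n(X_0X_0^T+\lambda nI)^{-1},\qquad G=\lambda I+\tfrac1nZ^TPZ .$$
Then $0\prec P\preceq I$. Minimizing first over $w_0$ gives
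$$w_Z=\tfrac1nG^{-1}Z^TPy,\qquad w_0=\tfrac1{\lambda n}X_0^TP(y-Zw_Z).\tag{1}$$

## 3 Limits of Sound Approximation for Learning Linear Models

All instances in this section have certain labels. The proofs are in Appendix A.

The first obstacle is geometric. The weight of an uncertain column $z$ can be made large only when $z^TPz/n$ is of order $\lambda$ or less. The possible models then resemble a neighborhood of a section of the cube, which can be far from every zonotope.

**Theorem 3.1 (Geometric Limit).** For every $\lambda\le1$, there is a dataset with one uncertain feature for which no zonotope is $c\lambda^{-1/2}$-tight.

The second obstacle is computational. We arrange $k$ uncertain features in a chain, making $G$ tridiagonal. The last weight then contains a product of $k-1$ bilinear forms, each contributing a hardness factor $\lambda^{-1/2}$. This multiplies the geometric loss.

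**Theorem 3.2 (Computational Limit).** Fix $k\ge2$ and $\lambda\le1$. Unless P = NP, no polynomial-time algorithm does either of the following on all datasets with $k$ uncertain features:

(a) return a $(c/\sqrt{k\lambda})^{k}$-tight zonotope;

(b) return an interval that contains the range of a specified weight and is at most $(c/\sqrt{k\lambda})^{k-1}$ times as wide.

A weight is the prediction at a unit vector. Part (b) therefore applies to every domain from which prediction intervals can be extracted efficiently.

Exponential dependence on $k$ persists under strong regularization and small uncertainty.

**Proposition 3.3.** Fix $k\ge2$ and any $\lambda,r>0$. The task in (b) is NP-hard for every constant ratio below $(\pi/2)^{k-1}$, even if all intervals have radius at most $r$.

Zorro loses much more than these bounds require.

**Proposition 3.4.** For every $\lambda>0$ and every $N=4^i\ge4$, there is a dataset with $N+1$ rows and one uncertain feature on which Algorithm 1 of [1] overestimates a width by a factor of at least $\sqrt N/2$. This holds for every transformation matrix for which it finds a fixed point. With the SVD transformation, it finds one without splitting.

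## 4 Efficient Sound Approximation with Optimal Tightness

If no feature is uncertain, $W$ is itself a zonotope, so assume that some feature is. Parametrize the worlds affinely by $e=(e_1,\dots,e_k)\in Q=[-1,1]^{nk}$, where $e_j$ holds the error symbols of the $j$th uncertain column. Write $\nabla_j$ for the gradient in $e_j$. Let $\omega_j(e)$ be the weight of that column, with $\omega_j=1$ if it is the label.

**Decomposition of Predictions.** By (1), the function $f_x(e)=x\cdot(w(e)-w(0))$ has the form
$$f(e)=a_0+\sum_{j=1}^k(a_j+b_j\cdot e_j)\,\omega_j(e),\tag{2}$$
with coefficients linear in $x$. Let $\mathcal V$ be the space of all coefficient tuples in (2), each regarded also as a function. For a list $L$ of linear forms, let $\mathcal V_L$ consist of the tuples in which every form $b_j\cdot e_j$ lies in the span of $L$. Write $\|f\|_S=\max_S|f|$, and write $A\lesssim B$ for $A\le(2k)^{Ck}B$.

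The main step finds a small set of worlds that controls all of $\mathcal V_L$.

**Lemma 4.1 (Witness Worlds).** Given at most $k^2$ linear forms $L$, one can compute a finite set $S\subseteq Q$ and a number $\theta\ge0$ such that

(a) $\theta|a_0(f)|\le\|f\|_S$ for all $f\in\mathcal V$;

(b) $\|f\|_Q\lesssim\alpha^{k-1}\|f\|_S+\alpha^k\theta|a_0(f)|$ for all $f\in\mathcal V_L$.

For fixed $k$, the time is polynomial in the input length and $1/\lambda$.

Zorro linearizes at the central world. The following algorithm instead linearizes column $j$ at an *anchor* world $e^j$ where that column has large weight.

**Algorithm 1: Anchored Abstract Learning**

1. Set $e^1=\dots=e^k=0$.
2. Let $L$ consist of the forms $e\mapsto\nabla_j\omega_l(e^j)\cdot e_j$ for $j,l\le k$. Compute $S$ and $\theta$ by Lemma 4.1.
3. If $\|\omega_j\|_S>2|\omega_j(e^j)|$ for some $j$, move $e^j$ to a maximizer of $|\omega_j|$ in $S$ and return to step 2.
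4. Choose $S_0\subseteq S$ of size at most $k^2+k+1$ with $\|f\|_S\le2\sum_{e\in S_0}|f(e)|$ for all $f\in\mathcal V_L$.
5. Return the zonotope with center $w(0)$ whose generators are $(2k)^{Ck}\alpha^{k-1}$ times the following vectors:
   - $w(e)-w(0)$, for each $e\in S_0$;
   - the derivative of $w$ at $e^j$ in each error symbol of column $j$, for each $j$;
   - $\alpha\theta$ times the vector representing the linear form $x\mapsto a_0(f_x)$.

**Theorem 4.2 (Matching Upper Bounds).** For every dataset with $k$ uncertain columns and $m$ uncertain cells:

(a) Algorithm 1 returns a $(2k)^{Ck}\alpha^k$-tight zonotope with at most $m+k^2+k+2$ nonzero generators. For fixed $k$, it runs in deterministic time polynomial in the input length and $1/\lambda$.

(b) A $(2k)^{Ck}\alpha$-tight zonotope exists.

The proofs are in Appendix B.

## 5 Conclusions, limitations and broader impacts

For fixed $k$ and $\lambda\le1$, the optimal worst-case ratio for zonotopes is $\Theta(\lambda^{-1/2})$ with unlimited time. Unless P = NP, it is $\Theta(\lambda^{-k/2})$ in polynomial time. Failure to certify a prediction can therefore be weak evidence of fragility when several features are uncertain.

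The upper and lower bounds differ by a factor $(2k)^{O(k)}$. For arbitrary domains, a further gap of $\lambda^{-1/2}$ remains. The hard instances have many certain features, and the upper bounds require cells to vary independently. Algorithm 1 has large constants and has not been evaluated experimentally.

## Appendix A. Proofs of the Lower Bounds

### A.1 Constructing Datasets

**Lemma A.1.** Given an interval matrix $Z$, a rational symmetric matrix $P$ with $\varepsilon I\preceq P\prec I$, and a rational vector $b$, one can construct certain $X_0,y$ with entries in $[-1,1]$ such that:

- $P$ is the matrix of Section 2.2;
- $Py$ is a known positive multiple of $b$;
- $Zw_Z$ is a known affine function of $w$.

For fixed $\lambda$, the time is polynomial in the input length and $1/\varepsilon$.

*Proof.* We need $X_0X_0^T=\lambda n(P^{-1}-I)$. An $LDL^T$ decomposition writes this positive definite matrix as a positive rational combination of rational matrices $vv^T$. Each coefficient $p/p'=pp'/p'^2$ is a sum of $O(\log 2pp')$ rational squares, by binary expansion. So the matrix is a sum of polynomially many rational matrices $uu^T$, each with $\|u\|^2\le\lambda n^2/\varepsilon$.

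Take $t^2$ copies of each $u/t$ as the columns of $X_0$, where $t=\lceil n\sqrt{\lambda/\varepsilon}\rceil$. Let $y$ be a small positive multiple of $P^{-1}b$. By (1), $X_0w_0=(I-P)(y-Zw_Z)$, and $I-P$ is invertible. ∎

### A.2 A Set That Is Far from Every Zonotope

Let $q\ge2$ be an integer and let $N_0$ be the least power of $4$ with $N_0\ge q^4$. Let $H$ be the symmetric orthogonal Hadamard matrix of order $N_0$, with entries $\pm N_0^{-1/2}$. Define
$$E_\delta=\{(u,v)\in[-1,1]^{2N_0}:\|Hu-v\|_2\le2\delta\sqrt{N_0}\}.$$

**Lemma A.2.** If a zonotope $Y$ centered at $0$ satisfies $E_0\subseteq Y\subseteq tE_{1/q}$, then $t\ge cq$.

*Proof.* For a standard Gaussian vector $g$, call $\mathbb E\max_{a\in A}g\cdot a$ the mean width of $A$. For a zonotope, it equals $\sqrt{2/\pi}$ times the total length of the generators. Let $(u_s,v_s)$ be the generators of $Y$.

By Vaaler's theorem [16], every central $N_0$-dimensional section of $[-1,1]^{2N_0}$ has volume at least $2^{N_0}$. The projection of $E_0$ to the $u$ coordinates therefore has volume at least $2^{N_0/2}$. By Urysohn's inequality, a ball minimizes mean width among convex bodies of a given volume. Hence
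$$\sum_s\|u_s\|_2\ge cN_0.\tag{3}$$

For any $u$ and $v$,
$$\|u\|_2^2=Hu\cdot(Hu-v)+Hu\cdot v\le\|u\|_2\|Hu-v\|_2+N_0^{-1/2}\|u\|_1\|v\|_1.$$
It follows that
$$\|u\|_2\le\|Hu-v\|_2+\tfrac12N_0^{-1/4}(\|u\|_1+\|v\|_1).$$
Since $Y\subseteq[-t,t]^{2N_0}$, we have $\sum_s(\|u_s\|_1+\|v_s\|_1)\le2tN_0$. The zonotope generated by the vectors $Hu_s-v_s$ lies in a ball of radius $2t\sqrt{N_0}/q$. Comparing mean widths gives $\sum_s\|Hu_s-v_s\|_2\le3tN_0/q$. Thus $\sum_s\|u_s\|_2\le4tN_0/q$, and (3) finishes the proof. ∎

### A.3 One Link of the Chain

For $z,z'\in\mathbb R^N$, write $\langle z,z'\rangle=z\cdot z'/N$ and $|z|^2=\langle z,z\rangle$.

**Lemma A.3.** Fix $q\ge2$. Given a rational orthogonal projection $\Pi$ and a rational matrix $\Phi$ with $\|\Phi\|\le1$, both of order $N$ divisible by $2N_0$, it is NP-hard to distinguish these cases:

- YES: some $z\in[0,1]^N$ has $|z-\Pi z|\le1/q$ and $|\Phi z|^2\ge1/(18q)$.
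- NO: every $z\in[0,1]^N$ has $|\Phi z|\le4|z-\Pi z|+1/q$.

*Proof.* A unique game is a loopless multigraph with a permutation $\pi_{vu}=\pi_{uv}^{-1}$ of $[R]$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{vu}(\sigma_v)=\sigma_u$. By [9], for every $\varepsilon_0>0$ there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a third of the edges from games where none satisfies more than a fraction $\varepsilon_0$.

Index the coordinates by pairs of a directed edge $(v,u)$ and a string $x\in[q]^R$, drawn uniformly. Duplicate edges to obtain divisibility. Put $\delta=1/q$ and
$$\xi_i=\frac{\mathbf 1[x_i=1]-\delta}{\sqrt{\delta(1-\delta)}},\qquad \hat z_v(i)=\mathbb E[z\xi_i\mid v].$$
The $\xi_i$ are independent, with mean $0$, variance $1$ and fourth moment at most $q$.

For families of vectors $a_v\in\mathbb R^R$, use the norm $\|a\|^2=\mathbb E_v\|a_v\|_2^2$. Define $(Aa)_v(i)=\mathbb E[a_u(\pi_{vu}(i))\mid v]$. By Jensen's inequality, $A$ is a contraction. Set
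$$\Pi z=\sum_i\hat z_v(i)\xi_i,\qquad\Phi z=\sum_i(A\hat z)_v(i)\xi_i .$$
Both matrices are rational, $\Pi$ is an orthogonal projection, and $|\Phi z|=\|A\hat z\|\le|z|$.

*YES case.* For a good labeling, take $z=\mathbf 1[x_{\sigma_v}=1]$. Then $z-\Pi z$ is the constant $\delta$, and $|\Pi z|^2=\delta(1-\delta)$. Also $\langle\Phi z,\Pi z\rangle\ge\delta(1-\delta)/3$. Cauchy–Schwarz gives $|\Phi z|^2\ge\delta/18$.

*NO case.* Let $z\in[0,1]^N$, so that $\|\hat z_v\|_2\le1$. For $\zeta\in(0,1)$, split $\hat z=a+a'$, where $a$ holds the entries of magnitude below $\zeta$.

Condition on $v$, and put $T=\sum_ia_v(i)\xi_i$ and $s=\|a_v\|_2$. If $s\ge\zeta\sqrt q$, then $\mathbb ET^4\le3s^4+q\zeta^2s^2\le4s^4$. By Hölder's inequality, the first absolute moment of $T$ is at least $s/2$. Since $T$ has mean zero, its negative part has mean at least $s/4$. Adding the independent mean-zero term $\sum_ia'_v(i)\xi_i$ cannot decrease this mean, by Jensen's inequality. Since $z\ge0$, the negative part of $\Pi z$ is pointwise at most the absolute value of $z-\Pi z$. Averaging squares over $v$ gives
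$$\|Aa\|\le\|a\|\le4|z-\Pi z|+\zeta\sqrt q.$$

Next put $p=Aa'$. Then $\|p_v\|_2\le1$ and
$$\|p\|^2=\mathbb E_{(v,u)}\sum_ip_v(i)\,a'_u(\pi_{vu}(i)).$$
Terms with $|p_v(i)|<\zeta^2$ contribute at most $\zeta^2\|a'_u\|_1\le\zeta$. Give $v$ the list of labels $i$ with $|p_v(i)|\ge\zeta^2$ or $a'_v(i)\ne0$. It has at most $2\zeta^{-4}$ elements. The remaining terms sum to at most $1$, and vanish unless $\pi_{vu}$ maps a listed label to a listed label. Choosing labels randomly from the lists shows that at most a fraction $4\varepsilon_0\zeta^{-8}$ of edges have this property.

Thus $\|p\|^2\le\zeta+4\varepsilon_0\zeta^{-8}$. Choose $\zeta$, and then $\varepsilon_0$, depending only on $q$, so that $\zeta\sqrt q+\|p\|\le1/q$. ∎

### A.4 Proof of Theorems 3.1 and 3.2

Let $q=\lfloor((k+2)\lambda)^{-1/2}\rfloor$. We may assume $q\ge2$, since otherwise the claimed ratios are below $1$ for small $c$. Then $\frac14\le(k+2)\lambda q^2\le1$. For $k\ge2$, take $\Pi,\Phi$ from Lemma A.3. For $k=1$, take $\Pi=\Phi=0$ and $N=2N_0$.

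**The dataset.** Use blocks $0,\dots,k+1$ of $N$ rows each. The entries of $Z$ are zero except as follows:

- column $1$ equals $1$ on block $0$;
- column $j$ has uncertain entries $z_j\in[0,1]^N$ on block $j$;
- column $k$ has uncertain entries $s\in[-1,1]^N$ on block $k+1$.

Divide the last block into $2N_0$ equal parts, and let $(u,v)$ be the vector of averages of $s$ over these parts. Define a symmetric matrix $\Psi$ by $\langle s,\Psi s\rangle=\|Hu-v\|_2^2/(4N_0)$. Then $0\preceq\Psi\preceq I$.

Let $\Lambda$ have $\Phi^T\Phi$ in blocks $(j,j+1)$ and $(j+1,j)$ for $1\le j<k$, and zeros elsewhere. Then $\|\Lambda\|\le2$. Apply Lemma A.1 with $b$ the indicator of block $0$ and
$$P=\tfrac12\operatorname{diag}(0,I-\Pi,\dots,I-\Pi,\Psi)+\frac{3I+\Lambda}{16q^2}.$$

**The possible models.** Put
$$m_j^2=1+q^2|z_j-\Pi z_j|^2+\mathbf 1[j=k]\,q^2\langle s,\Psi s\rangle .$$
The matrix $\hat G=(k+2)q^2G$ is tridiagonal. Its $j$th diagonal entry lies in $[m_j^2/4,\,2m_j^2]$. Its off-diagonal entries are $\langle\Phi z_j,\Phi z_{j+1}\rangle/16$, so its off-diagonal part has norm at most $1/8$. Hence $\det\hat G$ is within a factor $8^k$ of $\prod_jm_j^2$.

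The vector $Z^TPy$ is a fixed multiple of the first unit vector. By Cramer's rule, the weight of column $k$ is a known nonzero multiple of
$$\chi=\frac{\prod_{j<k}q^2\langle\Phi z_j,\Phi z_{j+1}\rangle}{\det\hat G}.$$
The last block of $Zw_Z$ is this weight times $s$. So the set $V$ of all vectors $\chi\cdot(u,v)$ is a known affine image of $W$.

In the NO case, $q|\Phi z_j|\le5m_j$, and therefore $|\chi|\le C^k/(m_1m_k)$. Since $(u,v)/m_k\in E_{1/q}$, we obtain
$$V\subseteq C^kE_{1/q}.\tag{4}$$
In the YES case, set every $z_j$ to the promised vector. Let $s$ be constant on each part, with $(u,v)\in E_0$. Then $m_j^2\le2$ and $\chi\ge C^{-k}q^{k-1}$. As $0\in V$, this gives
$$\operatorname{conv}V\supseteq C^{-k}q^{k-1}E_0.\tag{5}$$
For $k=1$ the product is empty and both inclusions hold, using $z_1=0$ for (5).

**The gap.** Take a $\rho$-tight zonotope, apply the affine map, and translate the image to be centered at $0$. Call the result $Y$, and let $t$ be least with $Y\subseteq tE_{1/q}$. Comparing widths, (4) implies $t\le\rho C^k$. Since $E_0$ is symmetric, (5) and Lemma A.2 imply $t\ge cC^{-k}q^k$. For $k=1$, these inequalities prove Theorem 3.1.

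For $k\ge2$, the dimension $2N_0$ is constant. We can therefore enumerate the vertices of $Y$ and compare $t$ with a threshold in polynomial time. This distinguishes YES from NO whenever $\rho<cC^{-2k}q^k$, proving Theorem 3.2(a).

Finally, the range of $\chi$ lies in $[-C^k,C^k]$ in the NO case. In the YES case it contains $0$, at $z_1=0$, and a value of at least $C^{-k}q^{k-1}$. This proves (b). ∎

### A.5 Proof of Proposition 3.3

For positive semidefinite $A$, approximating $\mathrm{opt}=\max_{z\in[-1,1]^N}\langle z,Az\rangle$ within any constant factor below $\pi/2$ is NP-hard [17, Thm. 1.3]. Scale so that $\|A\|\le1$, and assume that $r\le1$ is rational.

Use the preceding layout with $s=0$ and $z_j\in[-r,r]^N$. Replace $\Phi^T\Phi$ by $A$, and take $P=\varepsilon(3I+\Lambda)$. As $\varepsilon\to0$, we have $\det G=(1+o(1))\lambda^k$, uniformly over instances and worlds. The last weight is a known multiple of $\prod_{j<k}\langle z_j,Az_{j+1}\rangle/\det G$. By Cauchy–Schwarz, the extremes of this product are $\pm(r^2\mathrm{opt})^{k-1}$. An interval of ratio $\rho$ thus determines $\mathrm{opt}$ within a factor $(1+o(1))\rho^{1/(k-1)}$. Take $\varepsilon$ to be a small constant. ∎

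### A.6 Proof of Proposition 3.4

In the notation of [1, Sec. 4 and App. I], the output is $w_R+w_D+w_N$, and $w_N$ shares no symbols with $w_D$. Let $\mathcal N$ be the concretization of $w_N$. Let $\mathcal E$ be that of the linearized higher-order gradient, which has an independent symbol for each monomial. Put $B=2(\lambda I+X_R^TX_R/n)$, and let $\eta$ be the learning rate. The fixed-point condition and soundness of order reduction give
$$(I-\eta B)\mathcal N-\eta\mathcal E\subseteq\mathcal N .$$
For $g\in\mathcal E$, apply Brouwer's theorem to $w\mapsto(I-\eta B)w-\eta g$. It shows that $-B^{-1}g\in\mathcal N$.

Expand the normal equations to second order. The quadratic Taylor term of $w(e)$ is $-B^{-1}$ times the part of the higher-order gradient that is quadratic in data symbols alone. Hence the reported width at $x$ is at least twice the sum of the absolute quadratic Taylor coefficients of $x\cdot w(e)$.

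Now let the uncertain column be $(1,z)$ with $z=re\in[-r,r]^N$. Let $H$ be the normalized Hadamard matrix of order $N$. Apply Lemma A.1 with $b$ the first unit vector and $P=\operatorname{diag}(\frac12,\frac14(2I+H))$. The weight of the uncertain column is $g_0/(G_0+\phi(z))$ for constants $g_0,G_0>0$, where $\phi(z)=z^T(2I+H)z/(4n)$.

In units of $g_0r^2/(4nG_0^2)$, the true width is at most $3N$. The absolute coefficients of the mixed quadratic monomials sum to $\sqrt N(N-1)$. The ratio is therefore at least $2(N-1)/(3\sqrt N)\ge\sqrt N/2$.

With the SVD transformation, the regularization threshold of [1, App. J] is at most $O(r)$ as $r\to0$. So no splitting occurs for small $r$. ∎

## Appendix B. Proofs of the Upper Bounds

Write $\operatorname{poly}(k)$ for a quantity bounded by $(2k)^C$.

### B.1 Polynomials and Localization

Let $\Gamma(e)=[Z,y]^TP[Z,y]/n$. By Cramer's rule, $D=\det G$ and $C_j=D\omega_j$ are polynomials of degree at most $k$ in $\Gamma$. For $f\in\mathcal V$, the polynomial $p_f=Df$ thus has degree at most $2k+1$ in $e$.

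We need a finer degree bound. If $\tau$ is supported on the rows and columns of $\Gamma$ indexed by uncertain columns, then
$$\deg_s C_j(\Gamma+s\tau)\le k-1.\tag{6}$$
Indeed, with certain labels, $C_j$ is a $k\times k$ determinant with one column independent of $s$. With uncertain labels, it is a determinant of order $k-1$.

The next lemma is classical Lagrange interpolation on a simplex.

**Lemma B.1.** Let $p$ have degree at most $r$. Suppose $|p|\le1$ at every average of $r$ of the points $u_1,\dots,u_N$, with repetition allowed. If complex numbers $t_i$ satisfy $\sum t_i=1$ and $\sum|t_i|\le T$, then $|p(\sum t_iu_i)|\le(6T)^r$.

*Proof.* On the hyperplane $\sum t_i=1$, the polynomials $\prod_i\binom{rt_i}{n_i}$ with $\sum n_i=r$ form the Lagrange basis for the nodes $(n_i/r)_i$. By Vandermonde's identity, their absolute values sum to at most
$$\sum_{n_1+\dots+n_N=r}\ \prod_i\binom{r|t_i|+n_i-1}{n_i}\le\binom{rT+r-1}{r}\le(6T)^r.\qquad∎$$

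We cover $Q$ by convex regions on which $D$ is controlled. Enumerate all symmetric matrices $F\succeq\lambda I$ of the same order as $G$ whose entries are multiples of $\lambda/(2k)$ and have magnitude at most $2(1+\lambda)$. For fixed $k$, their number is polynomial in $\alpha$.

Say that $F$ *fits* $e$ if $G(e)\preceq F\preceq2G(e)$. Rounding the entries of $G(e)+\frac\lambda2I$ shows that some $F$ fits each world. For each $F$, define
$$\nu(e)=\frac{\|P^{1/2}Z(e)F^{-1/2}\|_{\rm Frob}}{\sqrt{nk}},\qquad K=\{e\in Q:\nu(e)\le3\},\qquad\Delta=K-K .$$
The function $\nu$ is the norm of an affine map. The norm $\nu_0$ of its linear part satisfies
$$\nu_0(h)\le\alpha\|h\|_2/\sqrt{nk}\le\alpha\|h\|_\infty.$$

By convex programming, search for $e^\circ\in Q$ with $\nu(e^\circ)\le2$, succeeding whenever $\min_Q\nu\le1$. Discard $F$ if the search fails. If $F$ fits $e$, then $\nu(e)\le1$, so $F$ is retained and $e\in K$. Since $\operatorname{tr}(F^{-1}G)\le10k$ on $K$,
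$$\max_KD\le(10k)^k\det F\lesssim D(e)\qquad\text{whenever $F$ fits }e.\tag{7}$$

Contracting toward $e^\circ$ gives two facts:

- **(N1)** If $\sigma\in Q$, then $\sigma/\alpha\in\Delta$. Both points $e^\circ+(\pm\sigma-e^\circ)/(2\alpha)$ lie in $K$.
- **(N2)** If $\mu\in K$ and $\mu\pm v\in Q$, then $v/(1+\nu_0(v))\in\Delta$. Both points $e^\circ+(\mu\pm v-e^\circ)/(2+2\nu_0(v))$ lie in $K$.

**Lemma B.2.** For $f\in\mathcal V$ and $e\in Q$, we have $\|\nabla f(e)\|_1\lesssim\alpha\|f\|_Q$.

*Proof.* Let $F$ fit $e$, and put $p=D\cdot(f-f(e))$. By (7), $|p|\lesssim D(e)\|f\|_Q$ on $K$. By (N1) and Lemma B.1, a bound of the same form holds at $e+\zeta\sigma/\alpha$ for $\sigma\in Q$ and complex $|\zeta|\le1$. Cauchy's estimate gives $|\sigma\cdot\nabla p(e)|\lesssim\alpha D(e)\|f\|_Q$. Finally, $\nabla p(e)=D(e)\nabla f(e)$. ∎

### B.2 Optimizing over a Region

**Lemma B.3.** Given a symmetric bilinear form $B$, one can find in polynomial time a point $h\in\Delta$ with $|B(h,h)|\ge c\,\mathrm{opt}/\alpha$, where $\mathrm{opt}=\max_{h'\in\Delta}|B(h',h')|$.

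*Proof.* Let $E$ be the matrix of $\nu_0^2$. For both signs, maximize $\pm\operatorname{tr}(B\Sigma)$ subject to
$$\mu\in K,\qquad\Sigma\succeq0,\qquad\Sigma_{ii}\le1-|\mu_i|,\qquad\operatorname{tr}(E\Sigma)\le9 .$$
For $e,e'\in K$, the choice $\mu=(e+e')/2$ and $\Sigma=(e-e')(e-e')^T/4$ is feasible. So we can compute a feasible solution with $|\operatorname{tr}(B\Sigma)|\ge\mathrm{opt}/8$.

Let $u$ be a linear image of four-wise independent signs, with covariance $\Sigma/\alpha$. The sample space has polynomial size. Every linear form $T$ in $u$ satisfies $\mathbb ET^4\le3(\mathbb ET^2)^2$, and hence $(\mathbb ET^2)^{1/2}\le\sqrt3\,\mathbb E|T|$.

Clip $u_i$ to $[-\ell_i,\ell_i]$, where $\ell_i=1-|\mu_i|$. Call the result $v$, and put $r=u-v$. If $\ell_i=0$, then $r_i=0$. Otherwise $|r_i|\le u_i^2/(4\ell_i)$. In either case $\mathbb Er_i^2\le\alpha^{-2}$, and so
$$(\mathbb E\nu_0(v)^2)^{1/2}\le(\mathbb E\nu_0(u)^2)^{1/2}+(\mathbb E\nu_0(r)^2)^{1/2}\le4.$$

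Put $\hat v=v/(1+\nu_0(v))$ and $\sigma=\operatorname{sign}(Bu)$. The deterministic algorithm of [12] finds $\sigma_1,\sigma_2\in Q$ with $B(\sigma_1,\sigma_2)\ge c\max_{Q\times Q}|B|$. Let $A$ be the largest value of $|B|$ on the pairs
$$(\hat v,\hat v),\qquad(\hat v,\sigma/\alpha),\qquad(\sigma_1/\alpha,\sigma_2/\alpha),$$
over all outcomes. By (N1) and (N2), these pairs lie in $\Delta\times\Delta$.

We have $|\mathbb EB(v,v)|\le25A$ and $|\mathbb EB(v,\sigma/\alpha)|\le5A$. Grothendieck's inequality states that $|\mathbb EB(\xi,\xi')|\le C\max_{Q\times Q}|B|$ whenever all coordinates of $\xi,\xi'$ have second moment at most $1$. It bounds both $|\mathbb EB(r,r)|$ and $|\mathbb EB(r,\sigma/\alpha)|$ by $CA$. Therefore
$$|\mathbb EB(u,r)|\le\frac1\alpha\sum_i(\mathbb E(Bu)_i^2)^{1/2}\le\frac{\sqrt3}\alpha\,\mathbb E\|Bu\|_1=\sqrt3\,\mathbb EB(v+r,\sigma/\alpha)\le CA.$$
The identity $B(u,u)=B(v,v)+2B(u,r)-B(r,r)$ now gives $\mathrm{opt}/(8\alpha)\le CA$. If $(h,h')$ attains $A$, polarization shows that one of $(h\pm h')/2$ has quadratic value at least $A/2$ in magnitude. ∎

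**Precision.** We store points of $\Delta$ as differences of two points of $K$. Since $Q/\alpha\subseteq\Delta\subseteq2Q$, we may contract these points halfway toward $e^\circ$ and round them to $O(\log(2nk\alpha))$ bits. This loses only a constant factor in the linear or quadratic objective. All numbers below then have polynomial length.

**Spanners.** Suppose absolute values of linear forms can be maximized within a factor $\beta$ over a set in $\mathbb R^r$. Following [13], choose a basis of its span from the set. Whenever the optimizer finds a point with a coefficient exceeding $2$ in magnitude, exchange it for the corresponding basis vector. Each exchange doubles the determinant, so there are polynomially many. At the end, every point of the set has coefficients of magnitude at most $2\beta$. We call this basis a *spanner*.

Apply this to the image of $\Delta$ under a linear map $A$ with $\operatorname{poly}(k)$ coordinates, where $\beta=O(1)$ by convex programming. We obtain points $g_i\in\Delta$ and a linear map $Uh=\sum_it_i(h)g_i$ such that
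$$AU=A,\qquad\ker U=\ker A,\qquad\sum_i|t_i(h)|\le\operatorname{poly}(k)\quad(h\in\Delta).\tag{8}$$
In particular, $I-U$ projects onto $\ker A$ and maps $\Delta$ into $\operatorname{poly}(k)\Delta$.

### B.3 Proof of Lemma 4.1

We reproduce the Gram matrix of an arbitrary world by a complex affine combination of a few computed worlds, and then interpolate.

Let $\Theta(e)=(\Gamma(e),L(e))\in\mathbb R^M$, where $M=O(k^2)$. Write
$$\Theta(e+h)=\Theta(e)+\Theta'(e)h+\Theta_2(h,h),$$
with $\Theta_2$ symmetric and extended complex bilinearly. Its $L$-component is zero, and its $\Gamma$-component is supported as required in (6). Call $h,h'$ *orthogonal* if $\Theta_2(h,h')=0$.

**Construction.** For each retained $F$, perform $J=2(M+k)+1$ groups of $M+1$ rounds. In round $t$:

1. Use (8) to obtain a projection $\Pi_t$ onto the vectors orthogonal to all pivots of earlier rounds.
2. Use Lemma B.3 to find points $h_{t,i}\in\Delta$ giving a spanner of $\{\Theta_2(\Pi_th,\Pi_th):h\in\Delta\}$, with coefficients $O(\alpha)$. Pad with zeros to obtain $M$ points.
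3. Call $v_{t,i}=\Pi_th_{t,i}$ the *pivots* of this round.

Afterward, use (8) to obtain a projection $\Pi=I-U$ onto the vectors orthogonal to all pivots, where $Uh=\sum_it_i(h)g_i$. Apply (8) once more, obtaining $U^*$, to the linear map
$$h\mapsto\big(\Theta'(e^\circ)h,\ (t_i(h))_i,\ (\Theta_2(g_i,h))_i\big).$$

All these spanners together use $\operatorname{poly}(k)$ points of $\Delta$, each stored as two points of $K$. Add to $S$ every average of $2k+1$ points chosen, with repetition, from the stored points and $e^\circ$. After processing all $F$, solve the linear program
$$\theta=\min\{\|f\|_S:f\in\mathcal V,\ a_0(f)=1\}.$$
Part (a) and the running time follow.

**Reproducing a world.** Let $F$ fit $e$. Put
$$h=e-e^\circ,\qquad h'=U^*h,\qquad\bar e=e^\circ+h',\qquad\tau=\Theta(e)-\Theta(\bar e).$$
By the choice of $U^*$, the vector $h-h'$ is annihilated by $\Theta'(e^\circ)$ and by $U$, and is orthogonal to the range of $U$. Hence
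$$\tau=\Theta_2(h-h',h+h')=\Theta_2(\Pi h,\Pi h)-\Theta_2(\Pi h',\Pi h').$$
In particular, $L(e)=L(\bar e)$, and we identify $\tau$ with its $\Gamma$-component.

The vectors $\Pi h$ and $\Pi h'$ lie in $\operatorname{poly}(k)\Delta$ and are fixed by every $\Pi_t$. So for every round $t$,
$$\tau\in\operatorname{poly}(k)\,\alpha\cdot\operatorname{conv}\{\pm\Theta_2(v_{t,i},v_{t,i}):i\le M\}.$$

The colorful Carathéodory theorem [14] states that a point in the convex hull of each of $M+1$ sets in $\mathbb R^M$ is a convex combination of one point from each set. Each group of rounds therefore gives
$$\tau=\sum_t\gamma_t\Theta_2(v_t,v_t),\qquad\sum_t|\gamma_t|\le\operatorname{poly}(k)\,\alpha,$$
with one pivot $v_t$ from each of its rounds. Pivots of different rounds are orthogonal. The complex vectors $\sum_t\sqrt{\gamma_t}\,v_t$, one per group, are thus pairwise orthogonal vectors $u^1,\dots,u^J$ with $\Theta_2(u^i,u^i)=\tau$.

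**Interpolation.** Take any $f\in\mathcal V$. Since $J>2(M+k)$, there is a real unit vector $\beta\in\mathbb R^J$ such that $u=\sum_i\beta_iu^i$ satisfies $\Theta'(\bar e)u=0$ and $b_j\cdot u_j=0$ for all $j$. Also $\Theta_2(u,u)=\tau$. Consequently $p_f(\bar e+\zeta u)=\pi_f(\zeta^2)$ for all complex $\zeta$, where
$$\pi_f(s)=a_0D(\Gamma(\bar e)+s\tau)+\sum_j(a_j+b_j\cdot\bar e_j)\,C_j(\Gamma(\bar e)+s\tau).$$

If $|\zeta|^2\le1/\alpha$, then $\bar e+\zeta u$ is an affine combination of $e^\circ$ and the stored points, with absolute coefficients summing to $\operatorname{poly}(k)$. Lemma B.1 and (7) give $|\pi_f(s)|\lesssim D(e)\|f\|_S$ for $|s|\le1/\alpha$. By Cauchy's estimate, the coefficients of $\pi_f$ satisfy
$$\big|[s^i]\pi_f\big|\lesssim\alpha^iD(e)\|f\|_S.\tag{9}$$

The polynomial $\pi_f$ has degree at most $k$. By (6), its coefficient of $s^k$ is $a_0(f)\kappa$, where $\kappa$ does not depend on $f$. Applying (9) to a minimizer defining $\theta$ gives $|\kappa|\lesssim\alpha^k\theta D(e)$. Using (9) for the other coefficients, we obtain
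$$|\pi_f(1)|\lesssim D(e)\big(\alpha^{k-1}\|f\|_S+\alpha^k\theta|a_0(f)|\big).$$
Finally, if $f\in\mathcal V_L$, then $b_j\cdot\bar e_j=b_j\cdot e_j$ for every $j$. Thus $\pi_f(1)=D(e)f(e)$, which proves (b). ∎

### B.4 Proof of Theorem 4.2

**Termination.** The function $\omega_j$ belongs to $\mathcal V_L$, with $a_0=0$. Lemma 4.1(b) gives $\|\omega_j\|_Q\lesssim\alpha^{k-1}\|\omega_j\|_S$. Each move of $e^j$ at least doubles $|\omega_j(e^j)|$, so after its first move it moves $O(k\log(2k\alpha))$ more times. On termination,
$$\|\omega_j\|_S\le2|\omega_j(e^j)|,\qquad\|\omega_j\|_Q\lesssim\alpha^{k-1}|\omega_j(e^j)|.\tag{10}$$
If $\omega_j(e^j)=0$, then $\omega_j$ vanishes on $Q$, and we omit its terms from $f_x$ and from $f''$ below. Since $\dim\mathcal V_L\le k^2+k+1$, a spanner of the evaluation functionals at points of $S$ implements step 4.

**Soundness.** For $f=f_x$, define
$$g=\sum_j\|\nabla_jf(e^j)\|_1,\qquad f''(e)=\sum_j\big(\nabla_jf(e^j)\cdot e_j\big)\frac{\omega_j(e)}{\omega_j(e^j)},\qquad f'=f-f''.$$
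Differentiating (2) shows that $\nabla_jf(e^j)-\omega_j(e^j)b_j$ is a combination of the vectors $\nabla_j\omega_l(e^j)$. Hence $f'\in\mathcal V_L$, and $a_0(f')=a_0(f)$.

By (10), $\|f''\|_S\le2g$ and $\|f''\|_Q\lesssim\alpha^{k-1}g$. Step 4 then gives $\|f'\|_S\le2\sum_{S_0}|f|+4|S_0|g$. Applying Lemma 4.1(b) to $f'$ yields
$$\|f\|_Q\lesssim\alpha^{k-1}\Big(\sum_{e\in S_0}|f(e)|+g+\alpha\theta|a_0(f)|\Big).\tag{11}$$
Choose $C$ in step 5 to be the constant implied in (11). With this constant included, the right side is the support function at $x$ of the returned zonotope minus $w(0)$. So the zonotope contains $W$.

**Tightness.** By Lemma B.2 and Lemma 4.1(a), the expression in parentheses in (11) is $\lesssim\alpha\|f\|_Q$. Since $f(0)=0$, we have $\|f\|_Q\le\operatorname{wid}_W(x)$. This proves (a).

**Existence.** Choose each $e^j$ to maximize $|\omega_j|$ over all of $Q$, and define $L$ as before. By compactness, there is a maximum-determinant spanner $S_0\subseteq Q$ of the evaluation functionals on $\mathcal V_L$. Now $\|f''\|_Q\le2g$ and $\|f'\|_Q\le\sum_{S_0}|f'|$. Together with Lemma B.2, this gives
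$$\|f\|_Q\lesssim\sum_{e\in S_0}|f(e)|+g\lesssim\alpha\|f\|_Q.$$
The middle expression is the support function of a zonotope. Scaling it by the first implied constant and centering it at $w(0)$ proves (b). ∎
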